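\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\D{\mathcal{D}}
\def\OPT{\mathrm{OPT}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Hardness of Supervised Graph Summarization via a Parity Label}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervised graph summarization asks for $k$ vertices whose induced attributed subgraph has the largest mutual information with a class label. Neshatfar, Magner and Yasaei Sekeh state that this problem is NP-hard, even to approximate within a constant factor. We give a proof of a few lines: place a fair bit on each edge of a graph, let each vertex display the bits on its edges, and take the parity of all the bits as the label. A vertex set then carries one bit of information if it is a vertex cover, and none otherwise. This rules out every approximation factor, and it requires neither an entropy calculation nor an earlier inapproximability theorem. The same idea works when all vertex features are constant. We also give a short proof of the same authors' theorem that optimal transport summarization violates information monotonicity.
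\end{abstract}

\section{Introduction}
Large graphs are expensive to classify, so it is useful to replace them by small subgraphs that still predict the class. Garg and Jaakkola~\cite{GJ} select such subgraphs by Optimal Transport based Compression (OTC). Neshatfar, Magner and Yasaei Sekeh~\cite{NMS} adapted OTC to labeled data and proposed to measure a summary by its mutual information (MI) with the label. Their main hardness result \cite[Theorem~1]{NMS} says that maximizing this quantity is NP-hard even when the data distribution can be queried. They add that constant-factor approximation is NP-hard as well. Their argument, a reduction from the clique problem, treats MI as additive over edges. As we explain in Section~\ref{sec:formulation}, this step fails. The construction can be repaired for the exact problem, but it cannot give hardness of approximation.

Two earlier reductions for feature selection apply to summarization if the graph is held constant. Krause and Guestrin \cite[Theorem~9]{KG} let each feature display a subset of a collection of independent bits, and take the whole collection as the target. The objective becomes a coverage function, so Feige's theorem~\cite{Feige} excludes ratios better than $1-1/e$. The target in this reduction has exponentially many values. Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{Chen} use a binary label. They pick a random edge, give its endpoints random bits, erase all other features, and label the sample by the sum of the two bits modulo $2$. A conditioning argument identifies the objective with that of the densest $k$-subgraph problem. This is the simplest earlier proof we know that addresses both exact and approximate summarization with a binary label. Its approximation part rests on Manurangsi's theorem~\cite{Man}, which assumes the exponential time hypothesis. Constant-factor NP-hardness of densest $k$-subgraph was announced only in late 2026; see the account in~\cite{Rash}. In both reductions, then, the approximation gap comes from a difficult outside theorem.

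{\bf The goals of the present work:}
\begin{itemize}
\item \emph{Obtain exact and approximate hardness from one elementary reduction.} The only outside input should be a textbook NP-complete problem.
\item \emph{Explain the failure of OTC without estimating transport costs.} This is the subject of the other theorem of~\cite{NMS}.
\end{itemize}

{\bf Contributions:} Toward the first goal, Theorem~\ref{thm:hardness} constructs instances on which the objective takes only the values $0$ and $1$. Hardness of approximation then needs no separate argument. Compared with~\cite{Chen}, the random edge, the erasure symbol, the conditioning step and the densest subgraph theorem all disappear, and the conclusion is stronger. Proposition~\ref{prop:edges} gives the same result for constant features, the setting used in the reduction of~\cite{NMS}. Toward the second goal, Section~\ref{sec:ot} proves \cite[Theorem~2]{NMS} by an example in which optimal flows cost nothing.

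The ingredients are not new. Our features are those of~\cite{KG}, and we replace their target by its parity. Two-bit parities already appear in \cite[Example~1]{KG} and in~\cite{Chen}. The resulting distribution is the secret sharing scheme of Ito, Saito and Nishizeki~\cite{ISN}, with the vertex covers as the authorized sets. Davies and Russell~\cite{DR} used vertex cover to show that finding a smallest sufficient feature set is NP-hard. The layered graph in Proposition~\ref{prop:edges} is the usual one for multicolored clique~\cite{FHRV}. Our contribution is to combine these into a proof of the full hardness statement.

\section{Limitations of our approach}
Our results concern the worst case in the query model of~\cite{NMS}. As in that paper, the hard distributions have exponentially large support, and we make no claim about distributions presented as explicit tables. Unlike the edges in the construction of~\cite{NMS}, our observations are dependent given the label, which the problem statement permits. In Section~\ref{sec:ot} we follow the proof in~\cite{NMS} in identifying OTC with the optimization problem that defines it. We do not analyze a particular numerical solver.

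\section{Problem formulation}
\label{sec:formulation}
{\bf Supervised Graph Summarization} Let $(G,X,C)$ have distribution $\D$. Here $G$ is a graph on a fixed set $V$ of $n$ vertices, $X$ assigns a feature vector $X_v$ to each vertex, and $C$ is the class label. For $U\subseteq V$, write $G[U]$ and $X[U]$ for the restrictions to $U$, and put
\begin{equation}
\Phi(U)=I\big((G[U],X[U]);C\big),
\qquad
\OPT_k=\max_{|U|\le k}\Phi(U),
\end{equation}
with MI measured in bits. Enlarging $U$ cannot decrease $\Phi(U)$, so requiring $|U|=k$ gives the same maximum. If $C$ is a fair bit, then $\Phi(U)\le 1$. The value is $1$ when $(G[U],X[U])$ determines $C$, and it is $0$ when the two are independent.

The \emph{decision version} receives $n$, $k\le n$, a threshold $\gamma$, and query access to the probability mass function of $\D$. It asks whether $\OPT_k\ge\gamma$. A reduction to this problem must therefore be able to answer the queries in polynomial time.

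We use Karp's theorem~\cite{Karp} that the following two questions about a simple graph $F$ and an integer $k$ are NP-complete. \textsc{Vertex Cover}: does some set of at most $k$ vertices meet every edge? \textsc{Clique}: are there $k$ pairwise adjacent vertices? The main theorem needs only the first.

\begin{theorem}[Supervised graph summarization hardness]
\label{thm:hardness}
It is NP-hard to distinguish $\OPT_k=1$ from $\OPT_k=0$, even when $C$ is a fair bit. In particular, the decision version is NP-hard, and so is approximating the optimum within any multiplicative factor, constant or not.
\end{theorem}

\noindent{\it Proof:}
Let $(F,k)$ be an instance of \textsc{Vertex Cover} with $m\ge1$ edges. Draw independent fair bits $r_e$, one for each edge of $F$, and set
\begin{equation}
G=F,\qquad X_v=(r_e)_{e\ni v},\qquad C=\bigoplus_{e\in E(F)}r_e,
\end{equation}
padding each $X_v$ with zeros to length $m$. To answer a probability query, read each $r_e$ from the feature of one endpoint of $e$. Return $2^{-m}$ if these values are bits that generate the queried triple, and return $0$ otherwise.

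If $U$ is a vertex cover, then $X[U]$ displays every bit and so determines $C$. If $U$ misses an edge $e$, then flipping $r_e$ preserves probabilities, leaves $(G[U],X[U])$ unchanged, and flips $C$. So $C$ remains a fair bit given $(G[U],X[U])$. Therefore
\begin{equation}
\label{eq:dichotomy}
\Phi(U)=\begin{cases}1&\text{if $U$ is a vertex cover of $F$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Thus $\OPT_k$ is $1$ if $F$ has a vertex cover of size at most $k$, and is $0$ if not. Taking $\gamma=1$ gives hardness of the decision version. An algorithm that attains any positive fraction of the optimum must return such a cover whenever one exists, and its output is easily checked.
\qed

\medskip
Reading each $X_v$ as a binary integer makes the features one-dimensional. Also, by (\ref{eq:dichotomy}) the objective is easy to evaluate on these instances, so the difficulty lies entirely in choosing the vertices.

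Theorem~\ref{thm:hardness} contains both hardness claims of~\cite{NMS}. We next show that features are not needed at all, because the bits can be stored in the graph itself.

\begin{proposition}[Hardness from graph structure alone]
\label{prop:edges}
Theorem~\ref{thm:hardness} remains true when every vertex feature equals $1$.
\end{proposition}

\noindent{\it Proof:}
Let $(F,k)$ be an instance of \textsc{Clique} with $k\ge2$ and at least one edge. Draw an independent fair bit $r_{ij}$ for each unordered pair of distinct $i,j\in[k]=\{1,\dots,k\}$, and let $C$ be the parity of these bits. On the vertex set $V(F)\times[k]$, let $G$ join $(u,i)$ to $(v,j)$ exactly when $uv\in E(F)$, $i\ne j$ and $r_{ij}=1$. Queries are answered as before, since all $\binom k2$ bits can be read from the copies of one fixed edge of $F$.

Say that $U$ \emph{sees} $r_{ij}$ if it contains vertices $(u,i)$ and $(v,j)$ with $uv\in E(F)$. The graph $G[U]$ displays the bits that $U$ sees and depends on no others. As before, $\Phi(U)$ is $1$ if $U$ sees every bit, and is $0$ otherwise. To see every bit, $U$ must meet all $k$ layers $V(F)\times\{i\}$. Hence a set of at most $k$ vertices sees every bit if and only if it has the form $\{(v_1,1),\dots,(v_k,k)\}$ with $v_1,\dots,v_k$ pairwise adjacent in $F$. So $\OPT_k$ is $1$ if $F$ has a $k$-clique, and is $0$ if not.
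\qed

\medskip
{\bf Fixed compression ratio:} Both results persist when the budget must be $\lfloor\kappa|V|\rfloor$ for a fixed rational $\kappa\in(0,1)$. Given one of our instances on $n$ vertices, take the least integer $t\ge0$ with $k':=k+2t\ge\kappa(n+2t)$, so that $t=O(n)$. Add $t$ disjoint pairs of new vertices. Join each pair according to a fresh fair bit, and include these bits in the parity $C$. Then add isolated vertices until there are $n'=\lceil k'/\kappa\rceil$ vertices in all, which gives $\lfloor\kappa n'\rfloor=k'$. All new features are constant. A set now has value $1$ if it contains all $t$ pairs and its old part had value $1$, and it has value $0$ otherwise. The optimum is therefore unchanged.

{\bf Comparison with the original reduction:} In~\cite{NMS}, the label is a fair bit, and each edge of $F$ appears independently with probability $C/2$. Suppose that $U$ spans $s$ edges of $F$. Observing any edge reveals that $C=1$, while observing none leaves $C=1$ with probability $1/(2^s+1)$. With $h$ the binary entropy, this gives
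\[
\Phi(U)=g(s):=1-\frac{1+2^{-s}}{2}\,h\!\left(\frac1{2^s+1}\right),
\]
rather than the value $s\,g(1)$ used there. Since $g$ is strictly increasing, a different threshold repairs the exact reduction. However, $g(s)\to1$. For fixed $s$, trying all sets of at most $\min(k,2s)$ vertices finds either an optimal set or one of value at least $g(s)$. Those instances can thus be approximated in polynomial time to any fixed accuracy, and the approximation claim needs a different construction.

\section{Limitations of the OT approach}
\label{sec:ot}
\subsection{Preliminaries: OT on graphs}
The supervised method of~\cite{NMS} runs optimal transport (OT) on the complete graph on $V$. Its parameter pair $(c,L)$ assigns to each data distribution $\D$ a cost $c(u,v)\in[0,\infty]$ for every vertex pair, and an initial probability distribution $\rho_0=L(\D)$ on $V$. A \emph{flow} sends an amount $J(u,v)\ge0$ along each ordered pair. Its cost and its result are
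\[
W(J)=\sum_{u\ne v}c(u,v)J(u,v),
\qquad
\rho_1(v)=\rho_0(v)+\sum_{u\ne v}\big(J(u,v)-J(v,u)\big),
\]
where $\infty\cdot0=0$ and $\rho_1$ must be nonnegative. Let $S(J)$ be the support of $\rho_1$. With budget $k$, OTC returns $S(J)$ for a flow of least cost subject to $|S(J)|\le k$. We write $E_{u,v}$ for the indicator that $uv$ is an edge of $G$.

\begin{definition}[Information monotonicity~\cite{NMS}]
The pair $(c,L)$ is \emph{information monotone} for $\D$ if all flows $J,J'$ satisfy
\[
W(J)\le W(J')\iff\Phi(S(J))\ge\Phi(S(J')).
\]
\end{definition}

\subsection{A violation at zero cost}
The next theorem has the hypotheses of \cite[Theorem~2]{NMS}. Its conclusion covers every optimal flow, so it does not depend on how ties are broken.

\begin{theorem}[Information monotonicity violations]
\label{thm:monotonicity}
Suppose that $c(u,v)$ increases strictly with $I(E_{u,v};C)$ and vanishes when this MI is $0$. Suppose also that $\rho_0$ is uniform whenever $X$ and $C$ are independent, both outright and given $G$. Then for all $2\le k\le n-2$ and $0<\varepsilon<1$ there is a distribution $\D$ with $\OPT_k=1$ for which every output $S$ of OTC has $\Phi(S)<\varepsilon$. Moreover, $(c,L)$ is not information monotone for $\D$.
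\end{theorem}

\noindent{\it Proof:}
Take constant features, so that $\rho_0$ is uniform. Let $C$ be a fair bit, and let $Z$ be a copy of $C$ flipped independently with probability just below $1/2$, so that $0<I(Z;C)<\varepsilon$. Split $V=[n]$ into a set $A$ of $k-1$ vertices and a set $B$ containing $1,2,3$. Put
\[
E_{u,v}=\begin{cases}
Z&\text{if $\{u,v\}$ meets $A$,}\\
C&\text{if $\{u,v\}=\{1,2\}$,}\\
1&\text{otherwise.}
\end{cases}
\]
Then $\Phi(\{1,2\})=1$, so $\OPT_k=1$.

Sending all the mass of $B$ directly to vertex $3$ is free and leaves $k$ vertices in the support. Hence every optimal flow $J$ has cost $0$. Pairs meeting $A$ have positive cost, so $J$ uses none of them. It follows that $S(J)$ consists of $A$ and one vertex of $B$. The subgraph on this set is a function of $Z$, and therefore $\Phi(S(J))\le I(Z;C)<\varepsilon$.

Finally, let $J'$ send all the mass outside $\{1,2\}$ to vertex $1$. Then $W(J)=0\le W(J')$, but $\Phi(S(J))<1=\Phi(S(J'))$.
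\qed

\section{Conclusion}
A parity label turns the MI objective into the indicator function of vertex covers. This one identity shows that supervised graph summarization is NP-hard to solve and to approximate within any factor. The failure of OTC also has a short explanation: mass can bypass an informative edge for free, while an arbitrarily small cost suffices to keep a nearly useless vertex.

\medskip
{\bf Looking ahead} - Positive results must restrict the data distribution. For a constant graph and features that are independent given the label, the objective is submodular, and greedy selection achieves the ratio $1-1/e$ when the objective can be evaluated~\cite{KG}. It would be useful to find comparable conditions when the information lies in the edges.

\end{document}
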